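# Counting the dissection cuts from two rows of a simplex tableau

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two rows of a simplex tableau give rise to dissection cuts. These are the facets that come from lattice-free triangles and quadrangles with one integer point on every side. We ask how many there are, assuming that no two rays are parallel.

Three rays that positively span the plane carry at most one dissection triangle, and for almost every right hand side they carry exactly one. Four such rays with cross-ratio $X\in(0,1)$ carry fewer than $5+\log\frac1{1-X}/\log(3+2\sqrt2)$ facet defining quadrangles, and the coefficient of the logarithm is best possible. For a random lattice, we obtain the mean number of these quadrangles in closed form, as a dilogarithmic function of $X$. This mean is also the limit for rational tableaux with fixed nonbasic columns, a random basis of large prime determinant and a random right hand side.

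## 1 Introduction

This paper is concerned with the number of facets of a given type that two rows of a simplex tableau produce. Consider two equations $Bx-\sum_{j\in N}s_jc^j=b$ in two integer basic variables $x$ and nonnegative continuous variables $s_j$, $j\in N:=\{1,\dots,n\}$. With $f:=B^{-1}b\notin\mathbb Z^2$ and the *rays* $r^j:=B^{-1}c^j$, the feasible set is

$$P_I:=\Big\{(x,s)\in\mathbb Z^2\times\mathbb R^n_+ : x=f+\sum_{j\in N}s_jr^j\Big\}.$$

Andersen, Louveaux, Weismantel and Wolsey [1] represent each nontrivial facet $\sum_j\alpha_js_j\ge1$ of $\mathrm{conv}(P_I)$ by a planar convex set $L_\alpha$ without interior integer points. They distinguish split cuts, lifted two-variable cuts and dissection cuts. For a dissection cut, $L_\alpha$ is a triangle or a quadrangle with exactly one integer point on each side and with its vertices on the halflines $f+\mathbb R_+r^j$. We say that the rays through the vertices *carry* the polygon.

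**Example 1:** Let $f=(\frac13,\frac12)$ and

$$r^1=(5,1),\quad r^2=(5,13),\quad r^3=(-4,3),\quad r^4=(-2,-5),\quad r^5=(0,-1).$$

The facets of this instance are counted by type in Table 1 of [1]. The table lists three dissection triangles and three dissection quadrangles. ■

Is there a law behind such counts? The integer points on the sides are vertices of integer hulls of cones, and these vertices depend erratically on the data. One might expect the same of the number of dissection cuts. Our main contribution is to show that this number is governed by the directions of the rays. We assume throughout that no two rays are parallel, and we call a set of rays *spanning* if its conic hull is $\mathbb R^2$.

- **Triangles.** A spanning triple carries at most one dissection triangle, and for almost every $f$ it carries exactly one. For such $f$, the number of dissection triangles is
$$\binom n3-\sum_{j\in N}\binom{d_j}2,\qquad d_j:=|\{k:\det(r^j,r^k)>0\}|.\tag{1}$$
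The lattice does not appear in this formula.

- **Quadrangles in the worst case.** A spanning quadruple with cross-ratio $X\in(0,1)$ carries fewer than $5+\log\frac1{1-X}/\log(3+2\sqrt2)$ facet defining quadrangles, whatever the lattice and $f$. The coefficient of the logarithm cannot be reduced.

- **Quadrangles on average.** For a random lattice and a random $f$, the mean number of these quadrangles is
$$\mathcal E(X):=\frac3{\pi^2}\left[\frac{(1+X)\mathrm{Li}_2(X)+\log X\log(1-X)-\frac{\pi^2}3X}{1-X}-2\log(1-\sqrt X)\log(1+\sqrt X)\right],\tag{2}$$
where $\mathrm{Li}_2(x)=\sum_{k\ge1}x^k/k^2$.

For Example 1, formula (1) predicts five triangles rather than three. We exhibit all five in Section 3.

Cornuéjols and Margot [4] characterized the lattice-free polygons that define facets. Basu, Hildebrand and Köppe [3] proved that the number of facets is polynomial in the encoding length. They use the fact that a polygon is determined by its corner rays together with its integer points, and they enumerate both. The results above show how little choice is left for the integer points once the rays are fixed. Random two-row models were used in [2, 5] to compare the strength of cuts, but not to count them. Polygons with prescribed side directions, rather than vertex directions, were studied by Scarf [11]. We do not count split cuts or lifted two-variable cuts.

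Section 2 collects the basic properties of dissection polygons. Section 3 treats triangles. Section 4 proves the bound for quadrangles. Finally, Section 5 derives (2) and transfers it to rational tableaux.

## 2 Basic structure of dissection cuts

We allow real data, except in statements about facets. When a spanning set $S$ of $k\in\{3,4\}$ rays is under discussion, we number its rays $r^1,\dots,r^k$ counterclockwise and read indices modulo $k$. We write $D_{ij}:=\det(r^i,r^j)$, so that $D_{i,i+1}>0$.

**Definition 1** *A dissection polygon carried by $S$ is a convex polygon $L$ with $k$ vertices $v^i=f+r^i/\alpha_i$, $\alpha_i>0$, that contains exactly $k$ integer points, one point $y^i$ in the relative interior of each side $[v^i,v^{i+1}]$.*

Write $y^i=f+p_ir^i+q_ir^{i+1}$, where $p_i,q_i>0$. Then

$$p_i\alpha_i+q_i\alpha_{i+1}=1,\qquad i=1,\dots,k.\tag{3}$$

We call $L$ *regular* if (3) is nonsingular as a system in $\alpha$. The determinant is $\prod p_i-(-1)^k\prod q_i$, so every dissection triangle is regular. The cut $\sum_{j\in N}\alpha_js_j\ge1$ of $L$ is obtained by interpolating $\alpha$ linearly on each of the cones $\mathrm{cone}(r^i,r^{i+1})$. Part (i) of the next lemma is a special case of the results of [4].

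**Lemma 1**

*(i) For rational data, the cut of $L$ defines a facet of $\mathrm{conv}(P_I)$ if and only if $L$ is regular. Different polygons give different cuts.*

*(ii) If $L$ is regular, then after any sufficiently small perturbation of $f$ and of the rays, $S$ carries a regular dissection polygon with the same integer points.*

*Proof:* (i) The tight points of $P_I$ are those with $x=y^i$ for some $i$ and with $s$ supported on rays in $\mathrm{cone}(r^i,r^{i+1})$. Every ray of this cone occurs in such a point. Hence the coefficient vectors that are tight at all these points are exactly the interpolated solutions of (3). The cut defines a facet if and only if there is only one such vector. The polygon is recovered from the cut as $L=L_\alpha$.

(ii) The solution of (3) depends continuously on the data, and $L$ is compact and contains no other integer points. ■

The cuts of the regular polygons are the dissection cuts of [1], except that we permit a ray outside $S$ to pass through some $y^i$. We next compare two polygons on the same rays.

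**Lemma 2** *Let $L$ and $L'$ be dissection polygons carried by $S$, and let $\delta:=\alpha'-\alpha$. For every $i$, the numbers $\delta_i$ and $\delta_{i+1}$ are both zero or have opposite signs.*

*Proof:* The point $y^i$ is not interior to $L'$, and $y'^i$ is not interior to $L$. Hence $p_i\delta_i+q_i\delta_{i+1}\ge0\ge p'_i\delta_i+q'_i\delta_{i+1}$. All four coefficients are positive. ■

For a convex quadrangle we use *diagonal coordinates*. These are the affine coordinates in which

$$v^1=(m_1,0),\quad v^2=(0,m_2),\quad v^3=(-m_3,0),\quad v^4=(0,-m_4),\qquad m_1+m_3=m_2+m_4=1.$$

We put $\mu:=m_1m_2m_3m_4$.

**Lemma 3** *Let $L$ be a convex quadrangle, and let $y^i=(1-\tau_i)v^i+\tau_iv^{i+1}$ with $0<\tau_i<1$.*

*(i) We have $L\cap\mathbb Z^2=\{y^1,\dots,y^4\}$ if and only if the $y^i$ are integer and form a parallelogram of area one. If this parallelogram is the unit square with $y^3=(0,0)$ and $y^4=(1,0)$, then $v^1,v^2,v^3,v^4$ lie in the open half-strips to its right, above it, to its left and below it.*

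*(ii) The $y^i$ form a parallelogram if and only if, for some $w$ and $\sigma$,*

$$\tau_1=w-\sigma m_3m_4,\quad\tau_2=1-w-\sigma m_1m_4,\quad\tau_3=w-\sigma m_1m_2,\quad\tau_4=1-w-\sigma m_2m_3.\tag{4}$$

*In this case $0<w<1$, and in diagonal coordinates the sides of the parallelogram are*

$$g:=y^1-y^2=(1-w,\,-\sigma m_2m_4),\qquad h:=y^1-y^4=(\sigma m_1m_3,\,w).\tag{5}$$

*Furthermore, with $\gamma:=w(1-w)+\sigma^2\mu$, the determinant of (5), we have*

$$\prod_i(1-\tau_i)-\prod_i\tau_i=\sigma\gamma.\tag{6}$$

*Proof:* (i) A lattice quadrangle that contains no further integer point is a parallelogram of area one (see [10]). Conversely, each side of $L$ meets the square in one corner only, so two consecutive sides meet in an open half-strip. Thus $L$ is covered by the square and the four open half-strips, and the latter contain no integer points.

(ii) The vector $e:=y^1-y^2+y^3-y^4$ has the coordinates

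$$m_1(1-\tau_1-\tau_4)-m_3(1-\tau_2-\tau_3),\qquad m_2(\tau_1+\tau_2-1)-m_4(\tau_3+\tau_4-1).$$

Put $\sigma:=2-\sum_i\tau_i$ and $w:=\tau_1+\sigma m_3m_4$. The affine map $\tau\mapsto(w,\sigma,e)$ has determinant $\pm1$, and its inverse at $e=0$ is (4). Substitution gives (5) and $w=m_2\tau_1+m_4(1-\tau_4)\in(0,1)$.

For (6), let $\nu:=m_1m_2+m_3m_4$. Then $\tau_1+\tau_3=2w-\sigma\nu$, $\tau_1\tau_3=w^2-\sigma\nu w+\sigma^2\mu$ and $(1-\tau_2)(1-\tau_4)=\tau_1\tau_3+\sigma w$. The left hand side of (6) therefore equals $\sigma w(1-\tau_1-\tau_3)+\sigma\tau_1\tau_3=\sigma\gamma$. ■

The determinant of (3) is a positive multiple of (6). Hence a dissection quadrangle is regular if and only if $\sigma\ne0$, that is, if and only if the sides of the parallelogram are not parallel to the diagonals. For a regular quadrangle, let $\varepsilon:=\mathrm{sign}\,\sigma$ and $\hat g:=-\varepsilon g$. Inverting (5) gives

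$$v^2-v^4\in\mathrm{int}\,\mathrm{cone}(\hat g,h),\qquad v^1-v^3\in\mathrm{int}\,\mathrm{cone}(g,\varepsilon h).\tag{7}$$

## 3 A count of the dissection triangles

We call $f$ *generic* if the following two conditions hold.

- **(G1)** None of the lines $f+\mathbb Rr^j$ contains an integer point.
- **(G2)** No triangle with vertices on the halflines of a spanning triple has an integer point in the relative interior of every side, and two such points on one of the sides.

The main result of this section is the following.

**Theorem 1** *A spanning triple carries at most one dissection triangle. If $f$ is generic, it carries exactly one, and the total number of dissection triangles is given by (1). For fixed rays, almost every $f$ is generic.*

Uniqueness follows at once from Lemma 2, because signs cannot alternate around a cycle of length three. The next two lemmas prove the remaining assertions.

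**Lemma 4** *For fixed rays, the points $f$ that are not generic lie on countably many algebraic curves.*

*Proof:* This is clear for (G1). For (G2), fix the triple, the line $\ell$ through two integer points of $[v^1,v^2]$, and the integer points $y^2,y^3\notin\ell$ on the other sides. There are countably many such choices.

Take coordinates in which $\ell$ is horizontal and $r^3$ is vertical. The abscissae $\xi_1,\xi_2$ of $v^1,v^2$ are affine coordinates for $f$. The abscissa of $f$ is $\kappa\xi_1+(1-\kappa)\xi_2$ for a constant $\kappa\in(0,1)$. The lines $v^2y^2$ and $v^1y^3$ and the vertical line through $f$ must be concurrent, which is a polynomial equation in $(\xi_1,\xi_2)$.

This equation is not an identity. Indeed, if $\xi_1$ is the abscissa of $y^3$, then for all but two values of $\xi_2$, two of the lines are distinct verticals and the third is not vertical. ■

For existence we follow the three cones around $f$. The constraints attached to consecutive cones are those of the polar used in [9], and the use of a fixed point of three monotone maps is familiar from inscribed triangle problems [8].

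**Lemma 5** *If $f$ is generic, every spanning triple carries a dissection triangle.*

*Proof:* Define $\varphi_i:[0,\infty]\to[0,\infty]$ by $\varphi_i(\infty):=0$ and

$$\varphi_i(t):=\sup\Big\{\frac{\max(0,1-pt)}q : p,q>0,\ f+pr^i+qr^{i+1}\in\mathbb Z^2\Big\}.$$

For $0<t<\infty$ and $\eta>0$, a term larger than $\eta$ has $p<1/t$ and $q<1/\eta$, so there are only finitely many such terms. Hence $\varphi_i(t)$ is finite, the supremum is attained, and $\varphi_i(t)\to0$ as $t\to\infty$. The function $\varphi_i$ is convex, and so it is continuous on $(0,\infty)$. It is also continuous at $0$, being a supremum of continuous nonincreasing functions.

Therefore $\varphi_3\circ\varphi_2\circ\varphi_1$ has a fixed point in $[0,\infty]$. This gives $\alpha_1,\alpha_2,\alpha_3$ with $\alpha_{i+1}=\varphi_i(\alpha_i)$ for all $i$.

We claim that $0<\alpha_i<\infty$ for all $i$. Since $\alpha_{i+1}=\infty$ forces $\alpha_i=0$, it suffices by symmetry to rule out $\alpha_1=0$.

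First suppose that $r^1$ has irrational direction. Then the integer points of $f+\mathrm{cone}(r^1,r^2)$ come arbitrarily close to the halfline of $r^1$. This gives $\alpha_2=\infty$, $\alpha_3=0$ and $\alpha_1=\varphi_3(0)>0$, a contradiction.

Next suppose that $r^1$ has rational direction. By (G1), $f$ is interior to a strip $\Sigma$ between two consecutive lattice lines parallel to $r^1$. The equation $\alpha_2=\varphi_1(0)$ places $v^2$ on the boundary of $\Sigma$, so $\alpha_2>0$ and $\alpha_3<\infty$. The equation $\varphi_3(\alpha_3)=0$ gives $\alpha_3>0$ and $v^3\in\Sigma$. The points $v^2$ and $v^3$ lie on opposite sides of $f+\mathbb Rr^1$, so the open segment between them is interior to $\Sigma$. But this segment contains an integer point, because the supremum $\varphi_2(\alpha_2)=\alpha_3$ is positive and attained. This proves the claim.

By (G1) and the definition of $\varphi_i$, the triangle $v^1v^2v^3$ has no integer point in its interior or at a vertex, and it has one on each side. By (G2), it has only one on each side. ■

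A triple fails to span if and only if one of its rays has the other two on its left, and that ray is then unique. Hence (1) counts the spanning triples, and Theorem 1 is proved. By Lemma 1(ii), the set of $f$ for which the count equals (1) is open, so it also contains a dense set of rational points.

**Example 1 (revisited):** Here $d_j=2$ for every $j$, and (1) equals $10-5=5$. The point $f$ is not generic, since the halfline of $r^3$ meets $(-3,3)$. Nevertheless, each of the five spanning triples carries a triangle. The triangles are obtained by solving (3) for the integer points in Table 1. For instance, the last row gives $(\alpha_2,\alpha_4,\alpha_5)=(\frac87,\frac27,\frac{34}7)$. The count of three in [1] thus appears to be incomplete. ■

| Rays | Integer points on the sides |
|---|---|
| 1, 2, 4 | $(4,10),\ (2,5),\ (-1,-3)$ |
| 1, 3, 4 | $(2,1),\ (0,0),\ (3,1)$ |
| 1, 3, 5 | $(0,1),\ (0,0),\ (1,0)$ |
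| 2, 3, 5 | $(0,1),\ (0,0),\ (1,2)$ |
| 2, 4, 5 | $(2,5),\ (-1,-3),\ (4,10)$ |

Table 1: The dissection triangles of Example 1

## 4 A bound on the number of dissection quadrangles

The *cross-ratio* $X$ of a spanning quadruple is the smaller of $D_{12}D_{34}/(D_{23}D_{41})$ and its reciprocal. It is unchanged by invertible linear maps and by positive scalings of the rays. The Plücker relation gives

$$1-X=\frac{|D_{13}D_{24}|}{\max(D_{12}D_{34},\,D_{23}D_{41})},\tag{8}$$

so $0<X<1$. In this section we prove

**Theorem 2** *A spanning quadruple with cross-ratio $X$ carries fewer than*

$$5+\frac{\log\frac1{1-X}}{\log(3+2\sqrt2)}$$

*regular dissection quadrangles. There are rational instances with $X\to1$ that attain this bound up to an additive constant.*

By Lemma 2, the regular quadrangles carried by $S$ are totally ordered. We write $L\prec L'$ if $v'^2,v'^4$ are farther from $f$ than $v^2,v^4$, while $v'^1,v'^3$ are closer to $f$ than $v^1,v^3$. We show that along this order the lattice basis $(\hat g,h)$ grows at least as fast as the Pell numbers. The same recurrence governs the worst case of the Euclidean algorithm with least absolute remainders [6].

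**Lemma 6** *Let $L\prec L'$. Then*

*(i) $r^2$ and $-r^4$ lie in the interior of $\mathrm{cone}(\hat g,h)$.*

*(ii) $r^1$ and $-r^3$ lie in the interior of $\mathrm{cone}(g',\varepsilon'h')$.*

*(iii) In the basis $(\hat g,h)$, we have $\hat g'\ge(0,1)$ and $h'\ge(1,2)$ componentwise.*

*Proof:* Use lattice coordinates with $y^3=(0,0)$, $y^4=(1,0)$, $y^1=(1,1)$ and $y^2=(0,1)$. By Lemma 3(i), $v^2$ and $v^4$ lie in the open strip $0<x_1<1$, and they are the highest and the lowest point of $L$. Hence $r^2$ points upwards and $r^4$ downwards. In particular, $v'^2$ has height greater than $1$ and $v'^4$ has negative height.

For $i=1,2$, the $i$-th sides of $L$ and $L'$ cross in a point $c$. Since $y^i$ is not interior to $L'$, we have $c\in[y^i,v^2]$. Since $y'^i$ is not interior to $L$, we have $y'^i\in[c,v'^2]$. The same argument applies to the other two sides, and so

$$y'^i\in\mathrm{conv}(y^i,v^2,v'^2)\ \ (i=1,2),\qquad y'^i\in\mathrm{conv}(y^i,v^4,v'^4)\ \ (i=3,4).\tag{9}$$

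Consequently, if $y'^i\ne y^i$, then $y'^i$ has height at least $2$ for $i=1,2$, and at most $-1$ for $i=3,4$.

We cannot have both $y'^1=y^1$ and $y'^2=y^2$. Otherwise $y'^3$ and $y'^4$ have height $0$, because the parallelogram of $L'$ has area one. Then all four points agree, and $L'=L$ by regularity. It now follows from (9) that $v'^2$ is not in the open strip. By symmetry, neither is $v'^4$.

We claim that $v'^2$ and $v'^4$ lie on opposite sides of the strip. Suppose, for instance, that both satisfy $x_1\ge1$. The line $x_1=1$ then meets $[v^2,v'^2]$ above height $1$ and $[v^4,v'^4]$ below height $0$. So $L'$ contains a segment with $(1,0)$ and $(1,1)$ in its relative interior. These two points are either interior to $L'$ or on the same side of $L'$, which is impossible.

The two remaining cases are mirror images, and we assume $x_1\ge1$ at $v'^2$ and $x_1\le0$ at $v'^4$. Then $r^2$ and $-r^4$ have positive coordinates, and so does $v^2-v^4$. By (7), $\hat g=(1,0)$. This proves (i).

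From (9) we now obtain $y'^1\ge(1,1)$ and $y'^3\le(0,0)$. Moreover, either $y'^2=y^2$ or $y'^2\ge(1,2)$, and either $y'^4=y^4$ or $y'^4\le(0,-1)$. If both $y'^2=y^2$ and $y'^4=y^4$, then $y'^1=y^1$, since the triangle $y'^1y^2y^4$ has area $\frac12$. This was excluded above. Hence

$$h'=y'^2-y'^3=y'^1-y'^4\ge(1,2).$$

As $\det(\hat g',h')=\pm1$, one of the vectors $\pm\hat g'$ is at least $(0,1)$.

Now exchange the roles of $L$ and $L'$, and also those of the two diagonals. The same argument gives (ii), and it gives $g=kg'+k'\varepsilon'h'$ with $k\ge2$ and $k'\ge1$. In other words, $\pm g=k\hat g'-k'h'$. The second coordinate of $g$ is zero, so that of $\hat g'$ is positive. This completes the proof of (iii). ■

*Proof of Theorem 2:* Let $L_1\prec\dots\prec L_K$ be the regular quadrangles carried by $S$. We may assume $K\ge4$. Let $M=(M_{ij})$ be the matrix whose columns express the basis $(\hat g,h)$ of $L_{K-1}$ in that of $L_2$. By Lemma 6(iii),

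$$M\ge\begin{pmatrix}0&1\\1&2\end{pmatrix}^{K-3}$$

entrywise. Hence $M_{12}$ and $M_{21}$ are at least $\mathcal P_{K-3}$, where $\mathcal P_0=0$, $\mathcal P_1=1$ and $\mathcal P_{k+1}=2\mathcal P_k+\mathcal P_{k-1}$.

Measure slopes in the basis of $L_2$. By Lemma 6(ii), the slopes $\rho_1,\rho_3$ of $r^1,r^3$ are negative. By Lemma 6(i), the slopes $\rho_2,\rho_4$ of $r^2,r^4$ lie strictly between the slopes $0<\rho<\rho'\le\infty$ of the columns of $M$. The absolute values in (8) are symmetric within each pair, so we may assume $\rho_1<\rho_3$ and $\rho_2<\rho_4$. Then

$$1-X\le\frac{(\rho_3-\rho_1)(\rho_4-\rho_2)}{(\rho_2-\rho_1)(\rho_4-\rho_3)}<1-\frac{\rho_2}{\rho_4}<1-\frac{\rho}{\rho'}=\frac1{\max(M_{11}M_{22},\,M_{12}M_{21})}\le\frac1{\mathcal P_{K-3}^2}.$$

Let $\lambda:=1+\sqrt2$. Since $\mathcal P_k\ge\lambda^{k-2}$ for $k\ge1$ and $\lambda^2=3+2\sqrt2$, the bound follows.

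To see that it is attained, let $T:=\mathrm{diag}(\lambda,-1/\lambda)$, $z^0:=(1,1)$ and $z^1:=Tz^0$. Let $\Gamma$ be the lattice with basis $z^1+z^0,\ z^1-z^0$, and let $\Lambda:=z^0+\Gamma$. After a linear change of coordinates, $\Lambda$ is $\mathbb Z^2-f$ with $f=(\frac12,\frac12)$. The identity $T^2=2T+I$ gives $T\Lambda=\Lambda$.

The rhombus $|x_1|+\lambda|x_2|\le1+\lambda$ is circumscribed about the fundamental parallelogram $Y:=\{\pm z^0,\pm z^1\}\subset\Lambda$, whose sides are not parallel to the axes. It is therefore a regular dissection quadrangle with vertices on the four half-axes. Lemma 1(ii) does not use the assumption that opposite rays are nonparallel. So there is $\eta_0>0$ such that any four rays within angle $\eta_0$ of the four half-axes carry a regular quadrangle around $Y$.

Now let $S$ consist of $(1,0)$, $(0,1)$, $(-1,\eta)$ and $(\eta,-1)$, so that $1-X=\eta^2$. The rays of $T^kS$ are within angle $\eta\lambda^{2|k|}$ of the half-axes. Hence $S$ carries a regular quadrangle around $T^{-k}Y$ whenever $\eta\lambda^{2|k|}<\eta_0$. This gives $\log(\eta^{-2})/\log(\lambda^2)-O(1)$ different quadrangles. By Lemma 1(ii), they survive a small perturbation that makes the rays rational with respect to $\Gamma$. ■

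The rays and the nonbasic columns have the same cross-ratios. Theorem 1, Theorem 2 and (8) therefore give a bound in which the basis and the right hand side do not appear.

**Corollary 1** *Let the columns $c^j$ be pairwise nonparallel integer vectors with entries of absolute value at most $C$. For every rational $B$ and $b$, the number of dissection cuts is at most*

$$\binom n3+\binom n4\Big(5+\frac{\log(4C^4)}{\log(3+2\sqrt2)}\Big).$$

## 5 The mean number of dissection quadrangles

It is now convenient to fix the rays, to place $f$ at the origin, and to let the integer points form an affine lattice $\Lambda$. A *random lattice* is a Haar distributed element of $SL_2(\mathbb R)/SL_2(\mathbb Z)$, translated by a uniform point of its fundamental domain.

**Theorem 3** *For a random lattice, the mean number of regular dissection quadrangles carried by a spanning quadruple with cross-ratio $X$ is the number $\mathcal E(X)$ in (2).*

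For example, $\mathcal E(\frac12)\approx0.222$. As $X\to1$,

$$\mathcal E(X)=\frac{3(2\log2-1)}{\pi^2}\log\frac1{1-X}+O(1).$$

The coefficient is about $0.117$, against $0.567$ in the worst case.

We use Siegel's unfolding argument [12]. With respect to the Haar measure $\delta(\det(g,h)-1)\,dg\,dh$, the space $SL_2(\mathbb R)/SL_2(\mathbb Z)$ has volume $\zeta(2)=\pi^2/6$. Let $\Omega\subseteq(\mathbb R^2)^3$ be measurable and invariant under dilations. Consider the triples $(z,g,h)\in\Omega$ in which $z\in\Lambda$ and $(g,h)$ is a positively oriented basis of $\Lambda-\Lambda$. By unfolding and homogeneity, their mean number is

$$\frac3{\zeta(2)}\,\mathrm{vol}\{(z,g,h)\in\Omega:0<\det(g,h)\le1\}.\tag{10}$$

The proof of Theorem 3 evaluates (10) in three steps. We integrate over the parallelograms inscribed in a quadrangle (Lemma 7), then over the translates of its polar (Lemma 8), and finally over the one remaining parameter.

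Let $E$ denote the mean to be computed. Put $A_i:=\det(v^i,v^{i+1})$ and $A:=\sum_iA_i$, which is twice the area of $L$. Let $\omega$ be the quotient of the measure $\prod_id\alpha_i/\alpha_i$ by the dilations $\alpha\mapsto t\alpha$, taken with the measure $dt/t$.

**Lemma 7** *With the integral taken over the convex quadrangles with vertices on the four rays, up to dilation,*

$$E=\frac1{\zeta(2)}\int\frac{A_1A_2A_3A_4}{A^4\mu}\,\log\frac1{\max_im_i}\;d\omega.\tag{11}$$

*Proof:* By Lemma 3(i), we may apply (10) to the set $\Omega$ of triples $(y^3,g,h)$ that come from parallelograms with $\sigma\ne0$ inscribed in such quadrangles. Since (3) is nonsingular, the triple determines $(\alpha,w,\sigma)$.

For unrestricted points $y^i=(1-\tau_i)r^i/\alpha_i+\tau_ir^{i+1}/\alpha_{i+1}$, differentiation gives

$$dy^1dy^2dy^3dy^4=A_1A_2A_3A_4\,\Big|\prod_i(1-\tau_i)-\prod_i\tau_i\Big|\,d\tau\prod_i\frac{d\alpha_i}{\alpha_i}.$$

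On the left, change variables unimodularly to $y^3$, $g$, $h$ and $y^1-y^2+y^3-y^4$. On the right, $d\tau=dw\,d\sigma\,de$ by the proof of Lemma 3. Here $e$ is the last of these vectors in diagonal coordinates, in which areas are divided by $A$. At $e=0$, equation (6) yields

$$dy^3\,dg\,dh=\frac{A_1A_2A_3A_4}{A}\,|\sigma|\gamma\;dw\,d\sigma\prod_i\frac{d\alpha_i}{\alpha_i},\qquad\det(g,h)=A\gamma.$$

The integral of $A^3\,dt/t$ over the dilates with $A\gamma\le1$ is $1/(6\gamma^3)$. Therefore

$$E=\frac1{2\zeta(2)}\int\frac{A_1A_2A_3A_4}{A^4}\Big(\iint\frac{|\sigma|}{\gamma^2}\,dw\,d\sigma\Big)d\omega.$$

For $\sigma>0$, substitute $\xi=\sigma/w$ and $\eta=\sigma/(1-w)$. The inner integrand becomes $d\xi\,d\eta/(1+\mu\xi\eta)^2$. By (4), the conditions $0<\tau_i<1$ become $0<\xi<1/U$ and $0<\eta<1/V$, where

$$U:=\max(m_1m_2,m_3m_4),\qquad V:=\max(m_1m_4,m_2m_3).$$

The integral over this rectangle is $\mu^{-1}\log(1+\mu/(UV))$. By symmetry, assume that $m_1$ is the smallest of the $m_i$. Then $U=m_3m_4$ and $V=m_2m_3$, so

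$$1+\frac{\mu}{UV}=1+\frac{m_1}{m_3}=\frac1{\max_im_i}.$$

The region $\sigma<0$ contributes the same amount, with $U$ and $V$ exchanged. ■

For $0<\theta<1$, define

$$(\beta_1,\beta_2,\beta_3,\beta_4):=\frac{\big(X\theta(1-\theta),\ \theta(1-X\theta),\ 1-X\theta,\ 1-\theta\big)}{1-X\theta^2}.$$

Then $\beta_1+\beta_3=\beta_2+\beta_4=1$ and $\beta_1\beta_3=X\beta_2\beta_4$. Also define

$$H(\beta):=-\frac{\log\beta}{1-\beta}-\frac{\log(1-\beta)}\beta=\int_0^\infty\frac{(2+t)\,dt}{(1+t)\big(1+t+\beta(1-\beta)t^2\big)}.\tag{12}$$

**Lemma 8** *We have*

$$E=\frac X{2\zeta(2)(1-X)}\int_0^1\frac{H(\beta_1)-H(\beta_2)}{1-X\theta^2}\,d\theta.\tag{13}$$

*Proof:* After a cyclic relabelling, $D_{12}D_{34}<D_{23}D_{41}$ and $D_{13}>0$. Orientation preserving linear maps and positive scalings of the rays do not change $E$. We may therefore take

$$r^1=(1,0),\quad r^2=(0,1),\quad r^3=(-1,1),\quad r^4=(1-X,-1).$$

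Consider the polar $L^\circ=\{u:r^i\cdot u\le\alpha_i,\ i=1,\dots,4\}$. Its $i$-th side has length $\ell_i\|r^i\|$, where

$$\ell_2=\alpha_1-\alpha_2+\alpha_3,\quad\ell_4=\alpha_1+\frac{\alpha_3+\alpha_4}X,\quad\ell_1=X\ell_4-\ell_2,\quad\ell_3=\ell_4-\ell_2.$$

The number $m_iA$ is twice the area of the triangle $v^{i-1}v^iv^{i+1}$. Expanding the determinants gives

$$A_i=\frac{D_{i,i+1}}{\alpha_i\alpha_{i+1}},\qquad m_iA=\frac{D_{i-1,i}D_{i,i+1}\,\ell_i}{\alpha_{i-1}\alpha_i\alpha_{i+1}}.\tag{14}$$

Thus $L$ is a convex quadrangle if and only if all $\ell_i$ are positive. Fix the dilation by $\ell_4=1$. Then $(\ell_1,\ell_2,\ell_3)=(X(1-\theta),X\theta,1-X\theta)$ with $0<\theta<1$.

The parameter $\theta$ determines $L^\circ$ up to translation. What remains is the position $p$ of the origin in the interior of $L^\circ$. By (14) and $d\alpha=X\,d\alpha_1d\alpha_2\,d\ell_2\,d\ell_4$, equation (11) becomes

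$$E=\frac1{\zeta(2)}\int_0^1\frac{G(\theta)\,d\theta}{X\theta(1-\theta)(1-X\theta)},\qquad G(\theta):=\int_{L^\circ}\log\frac1{\max_im_i}\,dp.\tag{15}$$

We now compute $G$. Let $u^i$ be the vertex of $L^\circ$ between the sides $i$ and $i+1$. The triangle $u^{i-1}u^iu^{i+1}$ has area $\frac12\ell_i\ell_{i+1}D_{i,i+1}$. Hence $L^\circ$ has area $a:=\frac12X(1-X\theta^2)$, and this triangle has area $\beta_ia$. The diagonals of $L^\circ$ meet at

$$o=\beta_3u^1+\beta_1u^3=\beta_4u^2+\beta_2u^4.$$

For fixed $\theta$, each $\alpha_i$ is an affine function of $p$ that vanishes on side $i$. By (14), $m_i=\nu_i/\nu$, where $\nu_i$ is a positive multiple of $\alpha_{i+2}$ and $\nu:=\nu_1+\nu_3=\nu_2+\nu_4$. So $p\mapsto(m_1,m_2)$ is a projective map of $L^\circ$ onto the unit square, with $m_i=1$ on side $i$. It maps diagonals to diagonals. Therefore $m_i$ is the largest of the four numbers on the triangle $u^{i-1}u^io$, whose area is $\beta_{i-1}\beta_ia$.

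Scale $\nu$ so that $\nu(o)=2$. Then $\nu_i(o)=1$ for all $i$, and the formula for $o$ gives $\nu(u^j)=1/\beta_{j+2}$. At the vertices $u^{i-1},u^i,o$, the function $\nu$ therefore takes the values $1/\beta_{i+1},1/\beta_{i+2},2$, and $\nu_i$ takes the values $1/\beta_{i+1},1/\beta_{i+2},1$.

Let $F(x):=x^2\log x$, and let square brackets denote divided differences. By the Hermite–Genocchi formula, the logarithm of a positive affine function with vertex values $x_0,x_1,x_2$ has mean $F[x_0,x_1,x_2]-\frac32$ on a triangle. Moreover, $\log x=\int_0^\infty(\frac1{1+t}-\frac1{x+t})\,dt$ gives

$$F[x_0,x_1,2]-F[x_0,x_1,1]=F[x_0,x_1,1,2]=\int_0^\infty\frac{t^2\,dt}{(x_0+t)(x_1+t)(1+t)(2+t)}.$$

Summing over the four triangles, we obtain

$$\begin{aligned}G&=a\prod_i\beta_i\int_0^\infty\frac{t^2}{(1+t)(2+t)}\Big(\frac1{1+\beta_1t}+\frac1{1+\beta_3t}\Big)\Big(\frac1{1+\beta_2t}+\frac1{1+\beta_4t}\Big)dt\\&=a\prod_i\beta_i\int_0^\infty\frac{t^2(2+t)\,dt}{(1+t)(1+t+\beta_1\beta_3t^2)(1+t+\beta_2\beta_4t^2)}\\&=a\prod_i\beta_i\;\frac{H(\beta_1)-H(\beta_2)}{\beta_2\beta_4-\beta_1\beta_3},\end{aligned}$$

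where the last step uses (12). Substitution into (15) gives (13). ■

*Proof of Theorem 3:* The involution $\theta\mapsto(1-\theta)/(1-X\theta)$ exchanges $\beta_2$ and $\beta_4$ and preserves the measure $d\theta/(1-X\theta^2)$. Hence (13) reads

$$E=\frac{J_1+J_3-2XJ_4}{2\zeta(2)(1-X)},\tag{16}$$

where

$$J_1:=-\int_0^1\frac{X\log\beta_1}{1-X\theta}\,d\theta,\qquad J_3:=-\int_0^1\frac{\log\beta_3}{\theta(1-\theta)}\,d\theta,\qquad J_4:=-\int_0^1\frac{\log\beta_4}{\theta(1-X\theta)}\,d\theta.$$

Let $k:=\sqrt X$ and $W:=-\log(1-k)\log(1+k)$. We use $\mathrm{Li}_2(x)=-\int_0^1\log(1-xy)\,dy/y$ and the standard identities [13]

$$\mathrm{Li}_2(x)+\mathrm{Li}_2(1-x)=\zeta(2)-\log x\log(1-x),$$

$$\mathrm{Li}_2\Big(\frac x{x-1}\Big)=-\mathrm{Li}_2(x)-\tfrac12\log^2(1-x),\qquad\mathrm{Li}_2(k)+\mathrm{Li}_2(-k)=\tfrac12\mathrm{Li}_2(X).$$

In $J_4$, substitute $y=(1-X)\theta/(1-X\theta)$. The measure becomes $dy/y$ on $(0,1)$, and

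$$\beta_4=\frac{(1-y)\big(1+\frac X{1-X}y\big)}{\big(1-\frac k{1+k}y\big)\big(1+\frac k{1-k}y\big)}.$$

Thus

$$J_4=\zeta(2)+\mathrm{Li}_2\big(\tfrac X{X-1}\big)-\mathrm{Li}_2\big(\tfrac k{k+1}\big)-\mathrm{Li}_2\big(\tfrac k{k-1}\big)=\zeta(2)-\tfrac12\mathrm{Li}_2(X)+W.$$

In $J_3$, substitute $y=\theta/(1-\theta)$. The measure becomes $dy/y$ on $(0,\infty)$, and

$$\beta_3=\frac{(1+y)(1+(1-X)y)}{(1+(1-k)y)(1+(1+k)y)}.$$

Since $\int_0^R\log(1+cy)\,dy/y=\frac12\log^2(cR)+\zeta(2)+o(1)$ as $R\to\infty$, we get $J_3=W$.

In $J_1$, substitute $y=1-X\theta$. The measure becomes $dy/y$ on $(1-X,1)$, which is invariant under $y\mapsto\bar y:=(1-X)/y$, and

$$\beta_1=\frac{(1-y)(1-\bar y)}{(1+k)\big(1-\frac y{1+k}\big)\big(1-\frac{\bar y}{1+k}\big)}.$$

Thus

$$\begin{aligned}J_1&=2\Big(\zeta(2)-\mathrm{Li}_2(1-X)-\mathrm{Li}_2\big(\tfrac1{1+k}\big)+\mathrm{Li}_2(1-k)\Big)-\log(1+k)\log(1-X)\\&=\mathrm{Li}_2(X)+\log X\log(1-X)+W.\end{aligned}$$

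Inserting the three values into (16) gives (2). ■

**Example 1 (continued):** All five quadruples are spanning. Their cross-ratios are $\frac1{24},\frac{19}{65},\frac{48}{67},\frac{65}{67}$ and $\frac{1541}{1560}$. The corresponding values of $\mathcal E$ are about $0.04$, $0.15$, $0.31$, $0.59$ and $0.70$. For a random lattice, these five rays thus carry exactly five triangles almost surely, and about $1.8$ quadrangles on average. ■

**Rational tableaux.** A random lattice corresponds to irrational data. We finish by showing that the same counts describe the facets of rational tableaux with a large basis determinant.

**Theorem 4** *Fix pairwise nonparallel columns $c^1,\dots,c^n\in\mathbb Z^2$. For a prime $d$, choose an integer matrix $B$ of determinant $d$ such that $B\mathbb Z^2$ is uniform among the sublattices of $\mathbb Z^2$ of index $d$. Choose $b\in\mathbb Z^2$ uniformly among the nonzero classes modulo $B\mathbb Z^2$. As $d\to\infty$,*

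*(i) the probability that $\mathrm{conv}(P_I)$ has exactly the number (1) of dissection cuts from triangles tends to one,*

*(ii) the mean number of its dissection cuts from quadrangles tends to $\sum_S\mathcal E(X(S))$, where $S$ runs through the spanning quadruples of columns.*

*Proof:* Apply the linear map $B/\sqrt d$. The rays take the directions $c^j$, and the integer points, seen from $f$, become $(B\mathbb Z^2-b)/\sqrt d$. The lattices $B\mathbb Z^2/\sqrt d$ become equidistributed in $SL_2(\mathbb R)/SL_2(\mathbb Z)$ as $d\to\infty$ [7]. The shift ranges over a grid of mesh $1/\sqrt d$, so it becomes uniform on the fundamental domain, uniformly on compact sets of lattices. Hence the affine lattice converges in distribution to a random lattice. Both counts are bounded, by Theorems 1 and 2. It therefore suffices to show that they are locally constant at almost every $\Lambda$.

For triangles, this follows from Theorem 1 and Lemma 1(ii).

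For quadrangles, we may assume that $\Lambda$ satisfies (G1) and (G2), and that no nonzero vector of $\Lambda-\Lambda$ is parallel to a ray. We may also assume that every dissection quadrangle of $\Lambda$ is regular. Indeed, the determinant of (3) is a homogeneous polynomial in $(y^3,g,h)$, which is nonzero by (6), and (10) vanishes on its zero set. By Lemma 1(ii), every quadrangle of $\Lambda$ persists in nearby lattices. We must show that no others appear.

Take a sequence of lattices tending to $\Lambda$, with a dissection quadrangle carried by $S$ for each of them. Pass to a subsequence along which every $1/\alpha_i$ has a limit $t_i\in[0,\infty]$.

If $t_i=\infty$, then $t_{i\pm1}=0$, because every open half-strip along the $i$-th ray contains a point of $\Lambda$. If $t_i=0$, then $t_{i\pm1}=\infty$, because otherwise the integer points on a side would accumulate on a ray, contrary to (G1). In either case two opposite vertices tend to infinity. Their rays are not parallel, so they generate a cone with a point of $\Lambda$ in its interior. The quadrangles would then eventually have interior integer points, which is impossible.

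Hence all $t_i$ are positive and finite. The limit polygon is convex, and by (G1) each of its four segments $[v^i,v^{i+1}]$ has a point of $\Lambda$ in its relative interior. By (G2), it is not a triangle. The four points form a parallelogram of area one, so by Lemma 3(i) the limit is a dissection quadrangle of $\Lambda$. Along a further subsequence, the quadrangles have the corresponding four integer points. By regularity, they are the perturbations given by Lemma 1(ii). So the count is locally constant at $\Lambda$, and Theorem 3 gives (ii). ■
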